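# A Discrepancy Perspective on Average-Reward Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward distributional reinforcement learning can estimate the limiting per-step reward distribution of a policy, but the cost of optimizing a general property of that distribution has been unknown. In this work, we determine how many samples are needed to learn the *entire set* of limiting reward distributions achievable in an unknown MDP with $S$ states, $A$ actions and diameter $D$. Our upper and lower bounds cover every integral probability metric, and with a simulator they match up to logarithmic factors and a constant rescaling of the accuracy $\varepsilon$. For metrics defined by a VC class of events and small $\varepsilon$, the answer, even on a single trajectory, is
$$\widetilde\Theta\big(DSA\cdot\operatorname{disc}(S)/\varepsilon^2\big),$$
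where $\operatorname{disc}(S)$ is the hereditary discrepancy of the class on $S$ points. The lower bound already holds for one convex objective known in advance. For scalar rewards and the Kolmogorov distance, the discrepancy is $1$. Consequently, quantiles, risk measures and arbitrary non-concave objectives can all be globally optimized with the same leading-order sample complexity as the mean.

## 1 Introduction

Rojas and Lee (2025a) propose the limiting per-step reward distribution as the object of distributional reinforcement learning (RL) in the average-reward setting. Their algorithms track its quantiles while selecting actions for their mean. They leave open how other aspects of the distribution can be optimized.

Many aspects of interest, including conditional value-at-risk (CVaR) and other risk-averse criteria, are not concave in the distribution. Finding a global optimum then requires global knowledge of what the environment allows. This raises two questions: *which distributions can an agent achieve?* and *how much experience does it take to find out?*

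The mean alone costs $\widetilde\Theta(DSA/\varepsilon^2)$ samples. Two direct methods learn the full set of achievable distributions, and both cost more. Estimating the whole transition kernel loses a factor of $S$. Solving one risk-neutral problem for each monotone utility in an $\varepsilon$-net loses a factor of $1/\varepsilon$.

In this work, we show that neither loss is necessary for scalar rewards. In general, the loss is governed by combinatorial discrepancy, and VC dimension does not determine it. For two-dimensional rewards, learning all achievable joint CDFs costs $\widetilde\Theta(DSA/\varepsilon^2)$. Measuring error on half-planes instead of quadrants raises the cost to $\widetilde\Theta(DS^{5/4}A/\varepsilon^2)$. We also show how an agent can realize whichever achievable distribution it prefers.

## 2 Related Work

Optimal rates for the mean are known with a simulator (Zurek and Chen 2024) and online (Jaksch, Ortner, and Auer 2010; Zhang and Ji 2019; Zamir, Zurek, and Chen 2026). For the CVaR of the limiting reward, Xia, Zhang, and Glynn (2023) treat a known model, while Rojas and Lee (2025b) and Wang et al. (2026) give asymptotic guarantees for learning. Cheung (2019) treats concave functions of an average reward vector, and Cassel, Mannor, and Zeevi (2018) treat distributional objectives in bandits. Kaya et al. (2026) study a different object, a distributional analogue of the bias.

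The closest results concern episodic exploration for many rewards at once. They pay a factor of $S$ (Jin et al. 2020), the logarithm of the number of rewards (Zhang, Ma, and Singla 2020), or the smaller of $S$ and the dimension (Wu, Braverman, and Yang 2021). We know of no earlier characterization for a general reward class in the average-reward setting, and none in terms of discrepancy.

We borrow several ideas. Our upper bound combines Dudley's chaining with total-variance arguments (Azar, Munos, and Kappen 2013; Zhang and Ji 2019). Our algorithm draws on coverage-based exploration (Al-Marjani, Tirinzoni, and Kaufmann 2023), re-solving (Jasin and Kumar 2012), and internal diffusion-limited aggregation (Lawler, Bramson, and Griffeath 1992). Our lower bound combines the trees of Jaksch, Ortner, and Auer (2010), the sign perturbations of Jin et al. (2020), and soft covering (Wyner 1975).

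## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

An MDP has finite state, action and reward sets $\mathcal S,\mathcal A,\mathcal R$, of sizes $S,A,K$. Rewards may be numbers or vectors, and $K$ enters our upper bounds only through logarithms and the metric. For a pair $z=(s,a)$, let $p_z$ be the law of the transition $(s,r,s')$, and let $P_z$ be the law of $s'$. We write $\nu f$ for the integral of $f$ against $\nu$, and $\mathbf e_x$ for the unit mass at $x$. For $v:\mathcal S\to\mathbb R$, put $\nabla v(s,r,s')=v(s')-v(s)$.

The MDP is communicating, and the agent knows a bound $D\ge1$ on its diameter. That is, any state can be reached from any other in expected time at most $D$.

An *occupancy measure* is a probability $\mu$ on pairs with $\sum_z\mu(z)p_z\nabla v=0$ for all $v$. Let $\phi_\mu$ be the reward marginal of $\sum_z\mu(z)p_z$. The *achievable set* is the polytope
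$$\Phi=\{\phi_\mu:\mu\text{ is an occupancy measure}\}.$$
It contains the limiting (Cesàro) reward distribution $\phi_\pi$ of every stationary policy $\pi$. These are dense in $\Phi$, as one sees by mixing $\mu$ with the occupancy measure of the uniform policy.

For $f:\mathcal R\to[-1,1]$, let $g_f=\max_{\phi\in\Phi}\phi f$. There is an optimal bias $h_f^*:\mathcal S\to[0,2D]$ satisfying (Puterman 1994; Jaksch, Ortner, and Auer 2010)
$$\max_a p_{s,a}(f+\nabla h_f^*)=g_f\qquad\text{for all }s. \tag{1}$$

### 3.2 Metrics, Shattering, and Discrepancy

Fix a compact, convex, symmetric class $\mathcal F\subseteq[-1,1]^{\mathcal R}$, normalized so that some member has $\max f-\min f\ge1$. For a signed measure $\nu$, let
$$\|\nu\|=\max_{f\in\mathcal F}\nu f.$$
For example, the convex hull of the functions $\pm\mathbb 1\{r\le x\}$ gives the Kolmogorov distance. The *hereditary discrepancy* on $n$ points is
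$$\operatorname{disc}(n)=\max_{X\subseteq\mathcal R,\ |X|\le n}\ \min_{\sigma\in\{\pm1\}^X}\Big\|\sum_{x\in X}\sigma_x\mathbf e_x\Big\|.$$

A set $X$ is *$\delta$-shattered* if every function $X\to[-\delta,\delta]$ extends to a member of $\mathcal F$. Let $\operatorname{fat}(\delta)$ be the largest size of such a set, or $1$ if only the empty set qualifies. By convex separation, it suffices that for each sign pattern $\sigma$ some $f\in\mathcal F$ has $\sigma_xf(x)\ge\delta$ on $X$. By symmetry, this agrees with the usual notion of fat-shattering.

We use the covering theorem of Alon et al. (1997): for $0<\delta\le1$, the class $\mathcal F$ contains a supremum-norm $\delta$-net $\mathcal N$ with
$$\log|\mathcal N|\le C\operatorname{fat}(\delta/8)\log^2(2K/\delta). \tag{2}$$
Throughout, $C$ and $c$ denote positive absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(DSAK/\varepsilon)$.

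## 4 Learning the Achievable Reward Distributions

In this section, we state the learning problem, give an algorithm for it, and show that its sample complexity is optimal. The longer proofs are in Appendix B.

### 4.1 The Learning Objective

We seek a set $\widehat\Phi$ that is close to $\Phi$ in the Hausdorff distance $d_H$ induced by $\|\cdot\|$. Such a set determines $\rho^*=\max_\Phi\rho$ to within $d_H(\widehat\Phi,\Phi)$ for all 1-Lipschitz objectives $\rho$ at once. Samples come either from a *simulator*, which can be queried at any pair, or from a *single trajectory* without resets.

For $0<\varepsilon\le1/16$, define
$$\mathfrak C(\varepsilon)=\sup_{\varepsilon\le\delta\le1}\Big[\delta^2\operatorname{fat}(\delta)+D\,\delta\min\{\operatorname{fat}(\delta),S\}\Big]\ \ge\ D.$$
The first term is the classical cost of estimating one distribution. The second is the cost of control, and it is linear in $\delta$. The reason is that two rewards at distance $\delta$ can have optimal biases that differ by order $D$. Along near-optimal behaviour, however, the increments of that difference have mean square only $O(D\delta)$.

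Given a budget $T$ and a sufficiently large absolute constant $C_0$, set
$$\iota=C_0\log^2(2SAKT),\qquad L=\frac{T}{SA\iota},\qquad\beta=35\varepsilon L.$$
All our upper bounds assume
$$T\ge\iota^4SA\,\mathfrak C(\varepsilon)/\varepsilon^2. \tag{3}$$

### 4.2 A Chaining-Based Approach

Let $z_t$ be the pair used at time $t$, and let $N_t(z)$ be one plus the number of visits to $z$ before time $t$. For $0\le t<T$, define the weights
$$w_t(z)=1/\min\{N_t(z),\,L,\,T-t\}.$$
Let $\hat p_z$ and $\hat P_z$ be the empirical laws, chosen arbitrarily at unvisited pairs. An occupancy measure $\mu$ of this empirical model is called a *plan*. Its reward distribution is $\hat\phi_\mu$, and $\widehat\Phi$ is the set of all such distributions.

The agent works in rounds, and stops at time $T$ even in the middle of a round.

> **Algorithm 1: One round, starting at time $t$**
>
> 1. Freeze the empirical model and $w=w_t$. Choose a plan $\mu$.
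> 2. Set $\ell=1/\langle w,\mu\rangle$ and $q=\ell\mu$. Define the policy $\pi(a\mid s)\propto q(s,a)$, the quota $\kappa(s)=\frac12\sum_aq(s,a)$, and the distribution $\omega(s)=\sum_aq(s,a)w(s,a)$.
> 3. Call $s$ *full* once at least $\kappa(s)$ $\pi$-steps have been taken from $s$ in this round.
> 4. Repeat $M=\lceil100S\iota\rceil$ times: draw a state from $\omega$, travel to it (Appendix A), and follow $\pi$ until the current state is full.

Note that $\ell\le\min\{L,T-t\}$. The first $\lfloor\kappa(s)\rfloor$ $\pi$-steps from each state $s$ are *regular*. All other steps, including travel, are *wasted*. A round has at most $\ell/2$ regular steps and at most $S$ wasted $\pi$-steps.

The next two lemmas hold for any rule that chooses the plans. Part (c) says that the unexecuted part of a plan remains almost achievable.

**Lemma 4.1.** *With probability at least $1-1/T$, the following hold in every round.*

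*(a) Every plan $\mu$ satisfies $\operatorname{dist}(\hat\phi_\mu,\Phi)\le\beta\langle w,\mu\rangle$.*

*(b) For every $\phi\in\Phi$, some plan $\mu$ satisfies $\|\hat\phi_\mu-\phi\|\le\beta\langle w,\mu\rangle$.*

*(c) Let $\mu$ be the chosen plan, and let $U$, of mass $|U|$, be the counting measure of the rewards at regular steps. Some $\phi'\in\Phi$ satisfies*
$$\|\ell\hat\phi_\mu-U-(\ell-|U|)\phi'\|\le2\beta+4D(M+S).$$

*Parts (a) and (b) also hold, with $w\equiv1/L$, for the model built from $\lceil L\rceil$ simulator samples per pair.*

**Lemma 4.2.** *The number of rounds $\mathsf R$ and the number of wasted steps $\mathsf W$ satisfy $\mathbb E\mathsf R\le41SA\iota$ and $\mathbb E\mathsf W\le CDS^2A\iota^2$.*

**Theorem 4.3 (Learning).** *Under (3), $T$ simulator samples suffice to find $\widehat\Phi$ with $d_H(\widehat\Phi,\Phi)\le C\varepsilon$, with probability at least $0.97$. If also $T\ge\iota^3DS^2A$, then one trajectory of length $T$ suffices.*

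*Proof.* With a simulator, Lemma 4.1 gives $d_H\le\beta/L=35\varepsilon$.

On a trajectory, choose each plan to maximize $\langle w,\mu\rangle$. At the start of each round, Lemma 4.1 then gives $d_H(\widehat\Phi,\Phi)\le\beta/\ell$. Return the set from the round with the largest $\ell$. By Lemma 4.2 and Markov's inequality, $\mathsf R\le4100SA\iota$ and $\mathsf W\le T/2$ with probability at least $0.98$. Since $T\le\mathsf R\ell_{\max}/2+\mathsf W$, this implies $\ell_{\max}\ge L/4100$. ∎

### 4.3 Optimizing an Arbitrary Objective

Once $\Phi$ is approximately known, the agent can select a target distribution and steer toward it. The objective may be revealed after exploration has ended.

**Theorem 4.4 (Control).** *Assume (3) and $T\ge\iota^3DS^2A/\varepsilon$. After $T$ steps of exploration, let the agent be given any upper semicontinuous objective $\rho$ on distributions over $\mathcal R$. It can act for $T$ further steps so that, with probability at least $0.9$, the empirical distribution $\bar\phi$ of their rewards satisfies*
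$$\|\bar\phi-\psi\|\le C\varepsilon\quad\text{for some distribution }\psi\text{ with }\rho(\psi)\ge\rho^*.$$
*In particular, $\rho(\bar\phi)\ge\rho^*-C\varepsilon$ if $\rho$ is 1-Lipschitz.*

*Proof.* Let $\psi$ maximize $\rho$ over the distributions within $C\varepsilon$ of the set returned by Theorem 4.3. When that theorem succeeds, $\rho(\psi)\ge\rho^*$ and $\operatorname{dist}(\psi,\Phi)\le2C\varepsilon$.

Reset the clock and the counts. Let $Y_t$ be $T\psi$ minus the counting measure of the first $t$ rewards, and let
$$E_t=\min_{\phi\in\Phi}\|Y_t-(T-t)\phi\|.$$
Thus $E_0=T\operatorname{dist}(\psi,\Phi)$ and $E_T=T\|\psi-\bar\phi\|$. In a round starting at time $t$, put $n=T-t$ and choose the plan minimizing
$$\|Y_t-n\hat\phi_\mu\|-n\beta\langle w,\mu\rangle.$$

Work on the event of Lemma 4.1, and let $\phi$ attain $E_t$. Part (b) gives $\|Y_t-n\hat\phi_\mu\|\le E_t+n\beta/\ell$. Averaging this with $\|Y_t-n\phi\|=E_t$, with weights $\ell/n$ and $1-\ell/n$, yields
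$$\|Y_t-(n-\ell)\phi-\ell\hat\phi_\mu\|\le E_t+\beta.$$
By part (c) and the convexity of $\Phi$, some $\phi''\in\Phi$ satisfies
$$\|Y_t-U-(n-|U|)\phi''\|\le E_t+3\beta+4D(M+S).$$
Each wasted step adds at most $2$. Summing over rounds,
$$E_T\le E_0+\mathsf R\big(3\beta+4D(M+S)\big)+2\mathsf W.$$
By Lemma 4.2, the last two terms have expectation at most $C\varepsilon T$. Markov's inequality gives the claim. ∎

This controller depends on the history. For convex 1-Lipschitz objectives, which include suitably scaled CVaR and spectral risk measures with bounded spectrum, a stationary policy suffices. Extend $\rho$ to a convex 1-Lipschitz function on signed measures, and take a subgradient $f\in\mathcal F$ at a maximizer $\hat\phi$ over $\widehat\Phi$. Then
$$\rho(\phi_\pi)\ge\rho(\hat\phi)+(\phi_\pi-\hat\phi)f\ge\rho^*-2d_H(\widehat\Phi,\Phi)-(g_f-\phi_\pi f).$$
It remains to solve one risk-neutral problem with reward $f(r)$. A deterministic stationary $\varepsilon$-optimal policy for that problem costs $\widetilde O(DSA/\varepsilon^2)$ simulator samples (Zurek and Chen 2024).

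### 4.4 Optimality and the Role of Discrepancy

We next show that a single objective can be as hard as all objectives together.

**Theorem 4.5 (Lower bound).** *Let $S\ge10$, $A\ge4$, $D\ge8\log_2S$ and $\varepsilon\le1/16$. For every $\mathcal F$, there is a convex 1-Lipschitz objective $\rho$ for which each of the following tasks requires at least $c\,SA\,\mathfrak C(\varepsilon)/\varepsilon^2$ simulator samples, if it must succeed with probability $2/3$ on every MDP of diameter at most $D$:*

- *estimating $\rho^*$ to within $\varepsilon/200$;*
- *returning a deterministic stationary policy with $\rho(\phi_\pi)\ge\rho^*-\varepsilon/200$ from a given initial state.*

The bound therefore also applies to learning $\Phi$, with a simulator or on a trajectory.

The next lemma identifies the control term of $\mathfrak C$. Its easy direction appears in Mendelson (2011), and Dadush et al. (2018) give a related characterization by volume. Our proof adapts an argument of Elton (1983).

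**Lemma 4.6.** *Let $\mathfrak c_n=\sup_{0<\delta\le1}\delta\min\{\operatorname{fat}(\delta),n\}$. Then $\mathfrak c_n/2\le\operatorname{disc}(n)\le C\mathfrak c_n\log^2(2n)$.*

**Theorem 4.7 (Discrepancy law).** *Suppose $\operatorname{disc}(n)=O(\sqrt n)$, as holds for every VC class of events. Let $S,A,D$ be as in Theorem 4.5, and let $\varepsilon\le c/S$. With a simulator or on one trajectory, the minimax sample complexity of learning $\Phi$ to accuracy $\varepsilon$ is*
$$\widetilde\Theta\big(DSA\operatorname{disc}(S)/\varepsilon^2\big).$$
*With a simulator, the upper bound holds for all $\varepsilon\le1$.*

*Proof.* If $k$ points are $\delta$-shattered, then $\delta k\le\operatorname{disc}(k)=O(\sqrt k)$. Hence $\delta^2\operatorname{fat}(\delta)=O(1)$ and $\mathfrak C(\varepsilon)\le O(1)+D\mathfrak c_S$. Scales $\delta<1/S$ contribute less than $1$ to the supremum defining $\mathfrak c_S$, while $\delta=1$ contributes at least $1$. So $\mathfrak C(\varepsilon)\ge D\mathfrak c_S$ for $\varepsilon\le1/S$. Apply Lemma 4.6 and Theorems 4.3 and 4.5, rescaling $\varepsilon$ by constants. ∎

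## 5 Results for Standard Metrics

In this section, we apply Theorem 4.7 to four metrics. The dimension $k$ is fixed, and the lower bounds are for a worst-case reward set.

| Rewards | Metric | $\operatorname{disc}(S)$ | Samples, up to logarithms |
|---|---|---|---|
| $\mathbb R$ | CDF (Kolmogorov) | $1$ | $DSA/\varepsilon^2$ |
| $\mathbb R^k$ | Joint CDF | $O(\log^{k-1/2}S)$ | $DSA/\varepsilon^2$ |
| $\mathbb R^k$ | Half-spaces | $\Theta(S^{1/2-1/(2k)})$ | $DS^{3/2-1/(2k)}A/\varepsilon^2$ |
| $[0,1]^2$ | Wasserstein-1 | $\Theta(\sqrt S)$ | $DS^{3/2}A/\varepsilon^2$ |

The first row follows by alternating signs along the line. The second is due to Nikolov (2017), and the third to Alexander (1990) and Matoušek (1995). For the fourth, alternate signs along a tour of length $O(\sqrt S)$, and note that a grid of $S$ points is $(c/\sqrt S)$-shattered.

The first row is the setting of Rojas and Lee (2025a). It rests on the same fact that lets $m$ quantiles represent a CDF with error $1/(2m)$. Here Theorem 4.4 needs only
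$$T=\widetilde O\big(DSA/\varepsilon^2+DS^2A/\varepsilon\big),$$
with no assumption on mixing or densities. For rewards in $[0,1]$, it gives globally optimal level-$\tau$ CVaR up to $C\varepsilon/\tau$. For the upper $\tau$-quantile, at most a fraction $\tau+C\varepsilon$ of the collected rewards falls below the best achievable quantile.

## 6 Discussion, Limitations, and Future Work

We characterized the cost of learning which limiting reward distributions an agent can achieve. For scalar rewards, no aspect of the distribution is harder to optimize than the mean, to leading order and with error measured in Kolmogorov distance. For richer metrics, hereditary discrepancy gives the extra cost.

Our algorithms are model-based and use a known diameter bound. We do not know whether the additive terms $DS^2A$ and $DS^2A/\varepsilon$ are necessary, and we have not optimized constants or logarithms. Each plan solves a convex program, but choosing the target for a non-concave objective may be computationally hard. It also remains open whether a model-free method can attain these rates.

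# Technical Appendix

## A The Travel Algorithm

In this appendix, we specify how the agent reaches a requested state. Write $H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$.

> **Algorithm 2: Travel to $s^*$**
>
> While the current state is not $s^*$, make the following *attempt*, starting at the current time $t_0$.
>
> 1. Let $\mathcal P_z=\{Q:H^2(Q,\hat P_z)\le S\iota\,w_{t_0}(z)\}$, using all data so far.
> 2. Set $V_j(s^*)=1$ for all $j$. For $s\ne s^*$, set $V_{\lceil2D\rceil}(s)=0$ and $V_j(s)=\max_a\max_{Q\in\mathcal P_{s,a}}QV_{j+1}$.
> 3. Play the maximizing actions until $s^*$ is reached or $\lceil2D\rceil$ steps have passed.

## B Proofs

In this appendix, we prove Lemma 4.1 by chaining over optimal biases (B.1), and Lemma 4.2 by charging rounds to visit counts (B.2). We then prove the lower bound (B.3) and the discrepancy lemma (B.4).

### B.1 Accuracy of the Empirical Achievable Set

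Put $\delta_j=2^{-j}$ and $\eta=\varepsilon L/\iota$. Let $J\ge1$ be the largest index with $\delta_J\ge8\varepsilon$. By (3), both $D$ and $1/\varepsilon$ are at most $T$, and $J\le\iota/200$. Let $\mathcal F_0=\{0\}$. For $j\ge1$, let $\mathcal F_j$ be a $\delta_j$-net as in (2).

Let $h_f$ be $h_f^*$ rounded down to multiples of $1/L$, with $h_0=0$. Define the gap
$$\Delta_f(z)=g_f+1/L-p_z(f+\nabla h_f).$$
By (1), $\Delta_f\ge0$, and every state has an action with $\Delta_f\le2/L$.

**Tests.** Take $1\le j\le J$, $f\in\mathcal F_j$ and $f'\in\mathcal F_{j-1}$ with $\|f-f'\|_\infty\le3\delta_j$. Put $v=h_f-h_{f'}$. We call the following functions $y$ of a transition *tests*, each with a parameter $\lambda$:

- $y=f-f'$, with $\lambda=\eta/(\delta_j^2L)$;
- $y=\nabla v$ and $y=v(s)\nabla v/(2D)$, with $\lambda=\lambda_j:=\eta/(D\delta_jL)$.

In every case $\lambda|y|\le1/2$. Let $d_j=\operatorname{fat}(\delta_j/8)$. By (3), the first kind has $\lambda\eta\ge\iota d_j/64$, and the second has $\lambda\eta\ge\iota\min\{d_j,S\}/8$.

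By (2), the logarithm of the number of level-$j$ tests is at most $Cd_j\iota/C_0$. For the second kind it is also at most $CS\iota/C_0$, because there are at most $(4DL+1)^S$ functions $v$. For large $C_0$, therefore,
$$\sum_{\text{tests}}e^{-\lambda\eta/2}\le T^{-3}. \tag{4}$$

**Flows.** Let $\Gamma$ be a nonnegative measure on transitions and $m$ a nonnegative measure on pairs, with equal masses of at most $L$. Put $\bar\Gamma=\sum_zm(z)p_z$. We call $(\Gamma,m)$ *$B$-typical* if $|\Gamma\nabla v|\le B(\max v-\min v)$ for all $v$, and
$$|(\Gamma-\bar\Gamma)y|\le\lambda\,\Gamma y^2+\eta\qquad\text{for every test }y. \tag{5}$$

**Lemma B.1.** *With probability at least $1-1/T$, the following hold in every round.*

*(i) For every plan $\mu$, with $q=\mu/\langle w,\mu\rangle$, the pair $(\sum_zq(z)\hat p_z,\,q)$ is $0$-typical.*

*(ii) Let $\Gamma'$ count the regular transitions, and let $m'(s,a)$ be $\pi(a\mid s)$ times the number of regular steps from $s$. Then $(\Gamma',m')$ is $(M+S)$-typical.*

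*Proof.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. So, for adapted values $y_i$ of a test with conditional means $\bar y_i$, the process $\exp\sum_i[\pm\lambda(y_i-\bar y_i)-\lambda^2y_i^2]$ is a supermartingale. By the maximal inequality, with probability at least $1-2e^{-\lambda\eta/2}$,
$$\Big|\sum_{i\le n}(y_i-\bar y_i)\Big|\le\lambda\sum_{i\le n}y_i^2+\eta/2\qquad\text{for all }n.$$
Apply this to the samples of each pair and to the regular steps of each round. Whether a step is regular is known before its action is drawn. Every round takes at least one step, so there are at most $T$ rounds. By (4), the total failure probability is at most $1/T$.

For each pair we obtain $|(\hat p_z-p_z)y|\le\lambda\hat p_zy^2+\eta/N_t(z)$. This also holds at unvisited pairs, where the left side is at most $1/\lambda\le\eta$. Summing against $q$ gives (5), because $\sum_zq(z)/N_t(z)\le1$. The balance condition holds because $\mu$ is a plan. This proves (i), and the same argument covers the simulator.

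For (ii), inequality (5) is immediate. The regular steps form at most $M+S$ time intervals, and $\nabla v$ telescopes on each. ∎

**Lemma B.2.** *Let $(\Gamma,m)$ be $B$-typical and let $f\in\mathcal F$. Let $f_j$ be a fixed nearest point to $f$ in $\mathcal F_j$, and put $G=\langle m,\Delta_{f_J}\rangle$. Then*
$$|\Gamma(g_f-f)-G|\le G/4+34\varepsilon L+4DB.$$

*Proof.* Write $g_j,h_j,\Delta_j$ for the objects attached to $f_j$. Put
$$G_j=\langle m,\Delta_j\rangle,\qquad v_j=h_j-h_{j-1},\qquad\Sigma=\sum_{j=1}^J|(\Gamma-\bar\Gamma)\nabla v_j|.$$
We use throughout that $|g_f-g_{f'}|\le\|f-f'\|_\infty$.

**Gaps at coarse scales.** Since $\|f_j-f_J\|_\infty\le2\delta_j$,
$$G_j-G=\bar\Gamma(g_j-g_J-f_j+f_J)+\bar\Gamma\nabla(h_J-h_j)\le4\delta_jL+4DB+\Sigma. \tag{6}$$

**Squared increments.** Let $y_j=v_j(s)\nabla v_j/(2D)$ and $\mathcal E_j=\Gamma(\nabla v_j)^2$. The definition of the gaps gives $|p_z\nabla v_j|\le\Delta_j(z)+\Delta_{j-1}(z)+6\delta_j$. As $|v_j|\le2D$, inequality (6) yields
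$$|\bar\Gamma y_j|\le2G+2\Sigma+8DB+18\delta_jL.$$
Now integrate the identity $(\nabla v_j)^2=\nabla(v_j^2)-4Dy_j$, and apply (5) to $y_j$:
$$\mathcal E_j\le4D^2B+4D\big(|\bar\Gamma y_j|+\lambda_j\mathcal E_j+\eta\big).$$
Since $4D\lambda_j\le1/2$ and $\eta\le\delta_jL$,
$$\mathcal E_j\le8D\,(2G+2\Sigma+9DB+19\delta_jL).$$

**Summing the scales.** Applying (5) to $\nabla v_j$ gives
$$|(\Gamma-\bar\Gamma)\nabla v_j|\le8D\lambda_j(2G+2\Sigma+9DB)+153\eta.$$
We have $\sum_j8D\lambda_j\le2/\iota\le1/10$. Hence $\Sigma\le(G+\Sigma)/5+DB+153J\eta$, and so
$$\Sigma\le G/4+\tfrac54DB+\varepsilon L.$$

**Conclusion.** The tests of the first kind give $|(\Gamma-\bar\Gamma)f_J|\le10J\eta$. Also $|\bar\Gamma\nabla h_J|\le2DB+\Sigma$. Insert these bounds into
$$\Gamma(g_J-f_J)=G-|m|/L+\bar\Gamma\nabla h_J-(\Gamma-\bar\Gamma)f_J.$$
Replacing $f_J$ by $f$ changes the left side by at most $2\delta_JL\le32\varepsilon L$. Since $1+10J\eta\le\varepsilon L$, the claim follows. ∎

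**Proof of Lemma 4.1.** Work on the event of Lemma B.1. By the minimax theorem, every signed measure $Y$ and every $a\ge0$ satisfy
$$\min_{\phi\in\Phi}\|Y-a\phi\|=\max_{f\in\mathcal F}(Yf-ag_f). \tag{7}$$

(a) Apply Lemma B.2 to the flow of $\mu$. Since $G\ge0$, it gives $\hat\phi_\mu f-g_f\le\beta\langle w,\mu\rangle$ for every $f$. Now use (7).

(b) Given $f$, choose at every state an action with $\Delta_{f_J}\le2/L$. Let $\mu$ be a stationary distribution of this policy in the empirical model. Its flow has $G\le2$, so Lemma B.2 gives $g_f-\hat\phi_\mu f\le\beta\langle w,\mu\rangle$. Thus every $\phi\in\Phi$ satisfies
$$\max_f\min_\mu\big[(\phi-\hat\phi_\mu)f-\beta\langle w,\mu\rangle\big]\le0.$$
Exchanging the maximum and the minimum proves (b).

(c) Let $G$ and $G'$ belong to the flows $\Gamma$ and $\Gamma'$ of the chosen plan and of the regular steps. The quotas give $m'\le q/2$, so $G'\le G/2$ for every $f$. Therefore
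$$(\ell\hat\phi_\mu-U)f-(\ell-|U|)g_f=(\Gamma'-\Gamma)(g_f-f)\le\tfrac54G'-\tfrac34G+2\beta+4D(M+S).$$
The first two terms have a nonpositive sum, and (7) applies. ∎

### B.2 The Number of Rounds and Wasted Steps

Call time $t$ *accurate* if $H^2(P_z,\hat P_z)\le S\iota\,w_t(z)$ for all $z$. After $n$ samples, the method of types gives
$$\mathbb P\big(\mathrm{KL}(\hat P_z\|P_z)\ge x/n\big)\le(n+1)^Se^{-x}.$$
Take $x=S\iota/2$ and use $H^2\le\mathrm{KL}$. All times are then accurate with probability at least $1-1/T$.

The identity $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ gives, with $H=H(P,Q)$,
$$|(P-Q)y|\le2H\sqrt{Py^2}+H^2\|y\|_\infty. \tag{8}$$

Define the *cost* of a time interval as the sum of $w_t(z_t)$ over it. The whole run costs at most $(SA+1)(1+\log T)+T/L\le2SA\iota$. Any interval containing the last step costs at least $1$.

For a round or attempt starting at $t_0$, let $\Xi_t=\sum_{t_0\le j<t}w_{t_0}(z_j)$. Let $\tau$ be its end or the first time that $\Xi_t\ge1$, whichever is earlier. Before $\tau$, no count has doubled, so $w_{t_0}\le2w_t$. Hence
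$$\Xi_\tau\le2\cdot\text{cost}. \tag{9}$$

**Lemma B.3.** *A round starting at an accurate time has conditional expected cost at least $1/20$.*

*Proof.* Fix a possible vector $u$ of final $\pi$-step counts, so that $u(s)<\kappa(s)+1$. Put $x(s)=\min\{1,u(s)/\kappa(s)\}$, with $x(s)=1$ if $\kappa(s)=0$. Let $\Lambda(s)=\log\mathbb E\,e^{\nabla x/4}$ for one true $\pi$-step from $s$.

Form a product with a factor $e^{\nabla x/4-\Lambda(s)}$ for each $\pi$-step, and a factor $e^{(x(s)-1)/4}/\langle\omega,e^{(x-1)/4}\rangle$ for each state $s$ drawn from $\omega$. This product is a martingale of mean one. If the round finishes with counts $u$, every walk ends where $x=1$, so the increments of $x$ cancel the terms $x(s)-1$. Thus
$$\mathbb P(\text{the round finishes with counts }u)\le\langle\omega,e^{(x-1)/4}\rangle^M\exp\sum_su(s)\Lambda(s). \tag{10}$$

To bound the sum, put $y=x-x(s)$ and use $e^{y/4}\le1+(y+y^2/4)/4$. Inequality (8), with the empirical law under the square root, gives
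$$P_z(y+y^2/4)\le\hat P_z(y+y^2/2)+18H^2(P_z,\hat P_z).$$
Since $0\le x(s)\le1$ and $x(s)y+y^2/2=\nabla(x^2)/2$,
$$\sum_s\kappa(s)x(s)\Lambda(s)\le\frac18\sum_zq(z)\Big[\tfrac12\hat p_z\nabla(x^2)+18S\iota\,w(z)\Big]=\tfrac94S\iota.$$
Also $0\le u-\kappa x<1$ and $\Lambda\le1/4$. Hence $\sum_su(s)\Lambda(s)\le3S\iota$.

If $\langle\omega,x\rangle\le1/2$, convexity gives $\langle\omega,e^{(x-1)/4}\rangle\le e^{-1/16}$. There are at most $(T+1)^S\le e^{S\iota}$ vectors $u$. By (10), the round finishes with $\langle\omega,x\rangle\le1/2$ with probability at most $e^{4S\iota-M/16}\le1/2$.

Let $\bar\Xi$ be the compensator of $\Xi$, with conditioning before each action is drawn. If $\langle\omega,x\rangle>1/2$, then at the end of the round
$$\bar\Xi\ge\sum_{s,a}u(s)\pi(a\mid s)w(s,a)\ge\tfrac12\langle\omega,x\rangle>\tfrac14.$$
So with probability at least $1/2$, the round reaches time $T$, or $\Xi_\tau\ge1$, or $\bar\Xi_\tau\ge1/4$. In each case $2\cdot\text{cost}+4\bar\Xi_\tau\ge1$. Finally, $\mathbb E\bar\Xi_\tau=\mathbb E\Xi_\tau$, so (9) gives $1/2\le10\,\mathbb E[\text{cost}]$. ∎

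**Lemma B.4.** *An attempt starting at an accurate time satisfies, conditionally, $\mathbb P(\text{success})+51S\iota\,\mathbb E[\text{cost}]\ge1/4$.*

*Proof.* The true kernel lies in the sets $\mathcal P_z$, so Markov's inequality gives $V_0\ge1/2$. At step $j$ and state $s$, let $z$ and $Q$ be the maximizers, and put $y=V_{j+1}-V_j(s)$. Then $Qy=0$, and (8) gives
$$P_zV_{j+1}^2-V_j(s)^2\ge P_zy^2-2|P_zy|\ge-6H^2(P_z,Q)\ge-24S\iota\,w_{t_0}(z).$$
At time $\tau$, the current value of $V$ is zero unless the attempt has succeeded, $\tau=T$, or $\Xi_\tau\ge1$. Optional stopping therefore gives
$$\tfrac14\le\mathbb P(\text{success})+\mathbb P(\tau=T)+(1+24S\iota)\,\mathbb E\Xi_\tau.$$
Now use (9) and $\mathbb P(\tau=T)\le\mathbb E[\text{cost}]$. ∎

**Proof of Lemma 4.2.** In expectation, at most one round and at most one attempt start at inaccurate times. Summing Lemma B.3 over rounds gives $\mathbb E\mathsf R\le1+40SA\iota$. At most $M\mathsf R$ attempts succeed, so summing Lemma B.4 bounds the expected number of attempts by $CS^2A\iota^2$. Each attempt takes at most $3D$ steps, and each round wastes at most $S$ other steps. ∎

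### B.3 The Lower Bound

We prove Theorem 4.5 by attaching a hidden sign vector to each of order $SA$ pairs. The objective depends on whether one of these vectors belongs to a known random code.

**Step 1: Reward laws.** A *frame* of size $k$ and margin $\gamma\le1/4$ consists of reward laws $\nu_0,\nu_\bot,\nu_{i,b}$ (for $i\le k$ and $b=\pm1$), a number $c_*$, and functions $f_\sigma\in\mathcal F$ indexed by sign vectors, such that
$$\nu_{i,b}f_\sigma=c_*+\gamma b\sigma_i,\qquad\nu_0f_\sigma=c_*,\qquad\nu_\bot f_\sigma\le c_*-\tfrac14.$$
Fix $f_*\in\mathcal F$ and rewards $x_+,x_-$ with $f_*(x_+)-f_*(x_-)=1$. We use two frames. In both, $\nu_0$ is the average of the $\nu_{i,b}$.

The *small frame* has $k=1$ and $\gamma=1/4$, and is needed only for $\sigma=+1$. Take $f_{+1}=f_*$, $\nu_{1,b}=\frac34\mathbf e_{x_b}+\frac14\mathbf e_{x_{-b}}$ and $\nu_\bot=\mathbf e_{x_-}$.

The *large frame* is defined for $\varepsilon\le\delta\le1$ and $2000\le k\le\operatorname{fat}(\delta)/4$. Take $4k$ points that are $\delta$-shattered, and let $a$ be a median of $f_*$ on them. Match the lower half with the upper half, and index the resulting couples by $(i,b)$. Let $\nu_{i,b}$ be a law on its couple with $\nu_{i,b}f_*=a$.

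After negating $f_*$ and $a$ if necessary, some reward $x$ has $f_*(x)\le a-1/2$. Put $\nu_\bot=\mathbf e_x$. Choose $\tilde f_\sigma\in\mathcal F$ equal to $\delta b\sigma_i$ on each couple $(i,b)$. Then $f_\sigma=\frac78f_*+\frac18\tilde f_\sigma$ gives a frame with $\gamma=\delta/8$ and $c_*=7a/8$.

In both cases, set $\theta=\varepsilon/(8\gamma)\le1$.

**Step 2: Two indistinguishable codes.** For $\alpha\in(0,1]$, let $Q_\sigma$ output "stay" with probability $1-\alpha$, and $(i,b)$ with probability $\alpha(1+\theta b\sigma_i)/(2k)$. Put
$$m=\lfloor k/(200\alpha\theta^2)\rfloor.$$
We claim that there are lists $\mathcal C_0,\mathcal C_1$ of sign vectors with two properties:

- $\langle\sigma,\sigma'\rangle\le k/4$ for all $\sigma\in\mathcal C_1$ and $\sigma'\in\mathcal C_0$;
- the averages of $Q_\sigma^{\otimes m}$ over the two lists are within $0.1$ in total variation.

Relative to the law with $\theta=0$, the likelihood ratio of $Q_\sigma^{\otimes m}$ has second moment $(1+\alpha\theta^2)^m\le e^{k/200}$. For the small frame, take $\mathcal C_1=\{+1\}$ and $\mathcal C_0=\{-1\}$. Their distance is at most $(e^{1/200}-1)^{1/2}<0.1$.

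For the large frame, draw $n=\lfloor e^{k/100}\rfloor$ independent uniform vectors for each list. By Hoeffding's inequality, the first property fails with probability at most $n^2e^{-k/32}<1/4$. By independence, the two averaged likelihood ratios have expected squared $L^2$ distance at most $2e^{k/200}/n\le4e^{-10}$. So the second property also fails with probability below $1/4$, which proves the claim.

Define the convex 1-Lipschitz objective
$$\rho(\phi)=\max_{\sigma\in\mathcal C_1}\phi f_\sigma-c_*.$$

**Step 3: Labels hidden in transitions.** Suppose $k\le S/10$, and put $\alpha=16\gamma/D$. The MDP has four kinds of states.

- There are $2k$ *outcome* states $(i,b)$, with reward law $\nu_{i,b}$. A waiting action moves to the hub root with probability $\alpha$ and otherwise stays.
- There is one *gate*, with reward law $\nu_\bot$. Every action moves to the detour root with probability $2/D$ and otherwise stays.
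- There are $2k$ *detour* states, with reward law $\nu_\bot$. They are the internal nodes of a balanced binary tree whose leaves are the outcome states and the hub root.
- The remaining states, at least $S/2$ of them, are *hubs* with reward law $\nu_0$. They form a balanced binary tree whose root is the initial state.

At hubs and detour states, two actions move to the children, or stay if the child is absent. At each hub, $A-3$ further actions are *trials*. A trial pair $z$ has a label $\sigma^z$ and moves according to $Q_{\sigma^z}$. All unspecified actions lead to the gate. There are at least $SA/8$ trial pairs, and the diameter is at most $1+D/2+2\log_2S\le D$.

Fix $\sigma\in\mathcal C_1$. Let $h$ equal $0$ at hubs, $b\sigma_iD/16$ at $(i,b)$, $D/16$ at detour states, and $-D/16$ at the gate. Direct substitution shows that $p_z(f_\sigma-c_*+\nabla h)$ is at most $0$ at every non-trial pair, and equals $\gamma\theta\langle\sigma,\sigma^z\rangle/k$ at a trial pair. Averaging against an occupancy measure gives
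$$\rho(\phi_\mu)\le\gamma\theta/4\quad\text{if every trial used by }\mu\text{ has its label in }\mathcal C_0. \tag{11}$$

If some $\sigma^z$ lies in $\mathcal C_1$, consider repeatedly walking to $z$, using it until an outcome state is reached, and waiting there. For the reward $f_{\sigma^z}-c_*$, one cycle has expected reward $\gamma\theta/\alpha$ and expected length at most $2/\alpha+\log_2S\le3/\alpha$. Hence
$$\rho^*\ge\gamma\theta/3\quad\text{if some label lies in }\mathcal C_1. \tag{12}$$
In this construction, $m\ge c\,Dk\gamma/\varepsilon^2$.

**Step 4: Labels hidden in rewards.** For a large frame of any size, take $\alpha=1$ and make every state a hub, with unspecified actions leading to the root. A trial now stays in place, draws $(i,b)\sim Q_{\sigma^z}$, and pays a reward from $\nu_{i,b}$. All other pairs pay from $\nu_0$. Then (11) and (12) hold again, and $m\ge c\,k\gamma^2/\varepsilon^2$.

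**Step 5: Testing.** In either construction, suppose an algorithm makes at most $mSA/80$ queries. In the null experiment, draw all labels independently and uniformly from $\mathcal C_0$. In alternative $z$, draw the label of $z$ from $\mathcal C_1$ instead. We can couple the experiments so that all samples at other pairs agree, and the first $m$ samples at $z$ agree with probability at least $0.9$.

Under the null, some trial $z$ is queried more than $m$ times with probability at most $0.1$. For this $z$, the two outputs agree with probability at least $0.8$. By (11) and (12), the optimal values differ by at least $\gamma\theta/12=\varepsilon/96$. An estimate therefore cannot be $\varepsilon/200$-accurate with probability $2/3$ in both experiments.

For the policy task, note that the hub tree is entered only at its root. A deterministic stationary policy therefore uses at most one trial, which does not depend on the labels. By averaging, some $z$ has null probability at most $0.1+8/(SA)\le0.3$ of being used or of being queried more than $m$ times. In alternative $z$, the returned policy then uses $z$ with probability at most $0.4$. By (11) and (12), it must use $z$ to succeed.

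**Step 6: Choosing the frame.** Both tasks thus require $c\,mSA$ samples. The small frame gives $c\,DSA/\varepsilon^2$. For $\delta\ge\varepsilon$, Step 3 with $k=\lfloor\min\{\operatorname{fat}(\delta)/4,S/10\}\rfloor$ gives
$$c\,SA\,D\delta\min\{\operatorname{fat}(\delta),S\}/\varepsilon^2.$$
Step 4 with $k=\lfloor\operatorname{fat}(\delta)/4\rfloor$ gives $c\,SA\,\delta^2\operatorname{fat}(\delta)/\varepsilon^2$. If either value of $k$ is below $2000$, the corresponding term of $\mathfrak C$ is $O(D)$, and the small frame covers it. Taking the supremum over $\delta$ proves Theorem 4.5. ∎

### B.4 Shattering and Discrepancy

**Proof of Lemma 4.6.** Every signing of $k$ points that are $\delta$-shattered has norm at least $\delta k$. Our normalization also gives $\operatorname{disc}(1)\ge1/2$. Together these prove the first inequality.

**A fractional signing.** Put $r=\mathfrak c_n\ge1$. Let $X\subseteq\mathcal R$ have size $1\le k\le n$, and let $u\in(0,1]^X$. We identify vectors on $X$ with signed measures and multiply them coordinatewise. We claim that some $a\in[-1,1]^X$ satisfies
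$$\|a\|_1\ge k/100\qquad\text{and}\qquad\|ua\|\le r.$$

If not, homogeneity gives $\|a\|_1\le\frac{k}{100}\big(\|a\|_\infty+\|ua\|/r\big)$ for all $a$. Comparing support functions, every $\sigma\in\{\pm1\}^X$ can be written as
$$\sigma=e+\frac{k}{100r}\,uf,\qquad\|e\|_1\le k/100,\quad f\in\mathcal F.$$
Outside the set $\{|e|>1/2\}$, which has at most $k/50$ points, we have $\sigma_xf(x)\ge50r/k$.

There are at most $(100\exp(1))^{k/50}\le2^{k/5}$ choices of this exceptional set and the signs on it. So, on the complement of one such set, at least $2^{4k/5}$ distinct patterns are realized with margin $50r/k$. Since $\sum_{i\le k/10}\binom ki<2^{4k/5}$, the Sauer–Shelah lemma gives a $(50r/k)$-shattered set of more than $k/10$ points. Then $\mathfrak c_n>5r$, a contradiction.

**A full signing.** Fix at most $n$ points and start from the vector $x=0$. Call coordinate $i$ *active* while $1-x_i^2>1/n$, and put
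$$\Psi=\sum_{i\text{ active}}\log\big(2n(1-x_i^2)\big).$$
Apply the claim to the $k$ active coordinates with $u_i=(1-x_i^2)/8$, and consider the two moves $x\mapsto x\pm ua$. They multiply $1-x_i^2$ by
$$1\mp x_ia_i/4-(1-x_i^2)a_i^2/64.$$
Each factor is at least $1/2$, so $x$ stays in the cube and every term of $\Psi$ stays nonnegative. The product of the two factors is at most $1-a_i^2/64$. Since $\sum_ia_i^2\ge k/10^4$, one of the moves lowers $\Psi$ by at least $ck\ge c\Psi/\log(2n)$.

Initially $\Psi\le n\log(2n)$, and $\Psi\ge\log2$ while any coordinate is active. The process therefore ends after $O(\log^2(2n))$ moves, each of which adds at most $r$ to $\|x\|$. Every coordinate is then within $1/n$ of $\pm1$, so rounding adds at most $1\le r$. ∎
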